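# Sharp Convergence Conditions and Exponential Sample Complexity for a Bi-Fidelity Stochastic Trust Region Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-fidelity trust region methods save simulation effort by letting a cheap *low-fidelity* (LF) model propose steps for an expensive *high-fidelity* (HF) objective. Ha and Mueller state that their method, ASTRO-BFDF, drives the HF gradient to zero almost surely. We show that this can fail, and we determine what can be guaranteed. We work with Lipschitz gradients, coordinate design sets, subexponential noise and bounded control variate coefficients.

Let $m(\Delta)$ be a nonincreasing cap on the number of consecutive LF steps at HF radius $\Delta$; the original method has $m\equiv\infty$. In dimension at least four, the gradient converges to zero on every instance if and only if $\int_0^1m<\infty$ or the correlation threshold exceeds an explicit constant. Otherwise, bounded iterates can accumulate at a nonstationary point, with probability arbitrarily close to one at any fixed noise level.

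We also show that reaching gradient norm $\epsilon$ can take $\exp(\epsilon^{-2+\beta})$ HF calls, for any $\beta>0$. This happens for all parameter values on noise-free problems in dimension at least two. For an open set of parameter values, it happens even when the LF and HF functions are identical. If sample sizes stay within a bounded multiple of their prescribed minimum, the exponent $2$ is sharp, and changing one line of the method lowers the cost to $\tilde O(\epsilon^{-6})$.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\ f^h(x)=\mathbb E[F^h(x,\xi^h)],$$
where only noisy function values are available. A cheaper simulator $F^\ell$ has mean $f^\ell$, and no relation between $f^\ell$ and $f^h$ is assumed.

Ha and Mueller [1] proposed ASTRO-BFDF for this setting and later extended it to several fidelities [2]. The method keeps two trust region (TR) radii, $\Delta^\ell_k$ and $\Delta^h_k$, and a correlation constant $\alpha_k$. It follows the LF model while $\alpha_k$ is at least a threshold $\alpha_{th}$, and builds an HF model otherwise. Their main result [1, Theorem 2] states that $\nabla f^h(X_k)\to0$ almost surely, and it gives no rate. This suggests two questions:

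- **Q1.** How long can the method follow the LF model without building an HF model, and still converge?
- **Q2.** Can the guarantee be improved to a polynomial bound on the number of HF calls, at least when the LF model is exact?

### 1.1 Adaptive Sampling and Bi-fidelity Monte Carlo

The single-fidelity method ASTRO-DF [3] uses roughly $\Delta_k^{-4}$ replications per point. It reaches gradient norm $\epsilon$ with $\tilde O(\epsilon^{-6})$ calls [4]; see [5] for recent convergence results on such methods. ASTRO-BFDF may also use the bi-fidelity Monte Carlo estimator [6]
$$\bar F^h(x,n)-c\,\big(\bar F^\ell(x,n)-\bar F^\ell(x,v)\big),\tag{1}$$
where $\bar F^q(x,n)$ is the mean of the first $n$ replications. Our examples allow either estimator, since the failures come from the management of the two radii.

### 1.2 Trust Region Methods with Auxiliary Steps

Gratton and Vicente [7] add surrogate steps to a TR method with a single radius. Rieussec and Bastin [8] study which properties of a radius update yield convergence. Nonstationary accumulation points are known for TR methods that accept any decrease [9] and for pattern search [10]. ASTRO-BFDF does enforce sufficient decrease, and our counterexample rests on its second radius instead.

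We borrow the idea of prescribing a run and then interpolating a function from worst-case constructions such as [11]. The arithmetic form of our threshold also appears in the periodicity theorem of Fine and Wilf [12].

### 1.3 Summary of Results and Insight

Under the assumptions of Section 2, we prove the following.

**(a)** Addressing Q1, Theorem 1 gives a condition for $\nabla f^h(X_k)\to0$ that is sufficient in every dimension and necessary for $d\ge4$. In particular, Theorem 2 of [1] is false whenever $d\ge4$ and $\alpha_{th}\le\gamma_2/\gamma_1$, where $\gamma_1$ and $\gamma_2$ are the expansion and shrinkage constants.

**(b)** Addressing Q2, Theorem 2 shows that the HF cost can be $\exp(\epsilon^{-2+\beta})$. If $\gamma_1\mu\eta\zeta<1$, in the notation of Section 3, and the noise is small, this can occur with $f^\ell=f^h$.

**(c)** Under an upper bound on sample sizes, the cost is always $\exp(o(\epsilon^{-2}))$. Resetting the LF radius after each HF step makes it $\tilde O(\epsilon^{-6})$ (Theorem 3).

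The proof in [1] infers from its Lemma 10 that $\Delta^h_k$ eventually exceeds a constant multiple of $\|\nabla f^h(X_k)\|$. That inference needs successful iterations to enlarge $\Delta_k^h$, and LF iterations need not do so. Steps of length about $\Delta$ that each gain about $\Delta^2$ can cover unit distance while gaining only about $\Delta$. The iterates can therefore leave the neighborhood of the critical set infinitely often, moving almost along level curves.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean, $\mathcal B(x;r)$ is the closed ball, $e_i$ is the $i$-th coordinate vector, and $u_+=\max\{u,0\}$. Estimates of $f^h$ are written $\tilde F$. The letters $c$ and $C$ denote positive constants that may change from line to line. We let $T_\epsilon=\min\{k:\|\nabla f^h(X_k)\|\le\epsilon\}$, and $W_\epsilon$ is the number of HF calls before iteration $T_\epsilon$.

### 2.2 Key Definitions

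**Definition 1 (local model and candidate).** The design set with center $X$ and radius $r$ consists of $X$ and the points $X\pm re_i$. The *local model* $M$ is the quadratic with diagonal Hessian that interpolates the function estimates on this set. The *Cauchy point* minimizes $M$ along $-\nabla M(X)$ within $\mathcal B(X;r)$. A *candidate* is any $Y\in\mathcal B(X;r)$ whose model value is at most that of the Cauchy point.

Exact minimizers are candidates, and every candidate satisfies the standard bound
$$M(X)-M(Y)\ge\tfrac12\|\nabla M(X)\|\min\{\|\nabla M(X)\|/\|\nabla^2M\|,\ r\}.\tag{2}$$

**Definition 2 (critical threshold).** For $\gamma_1>1>\gamma_2>0$, put $a_1=\log\gamma_1$ and $a_2=\log(1/\gamma_2)$. Let $a_0$ be the largest number of which both are integer multiples, with $a_0=0$ if $a_1/a_2$ is irrational. Define
$$\alpha^*=e^{a_0}\gamma_2/\gamma_1 .$$

For example, $\alpha^*=1/2$ for both $(\gamma_1,\gamma_2)=(2,1/2)$ and $(3/2,3/4)$.

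### 2.3 Standing Assumptions

**Assumption 1 (function).** The functions $f^h$ and $f^\ell$ have Lipschitz gradients on $\mathbb R^d$, and $f^h$ is bounded below.

**Assumption 2 (noise and sampling).** Each visit to a point uses a fresh iid stream of paired HF and LF replications. Their errors $E$ have mean zero and satisfy $\mathbb E|E|^p\le\frac{p!}2b^{p-2}\sigma^2$ for all integers $p\ge2$. The function $f^\ell$ is estimated by a sample mean, and $f^h$ by a sample mean or by (1) with $|c|\le c_{\max}$. The coefficient and sample sizes may depend on the data. At iteration $k$ and radius $r$, all sample sizes are at least
$$\underline N_k(r)=\lceil\sigma_0^2\kappa^{-2}\lambda_kr^{-4}\rceil,\qquad \lambda_k=\lambda_0(\log(k+3))^{1+\epsilon_\lambda},$$
where $\sigma_0,\kappa,\lambda_0,\epsilon_\lambda>0$ are fixed.

This is the sample size floor of [1], with the index shifted. The next assumption is used only for upper bounds on $W_\epsilon$.

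**Assumption 3 (no oversampling).** The ratios of the sample sizes to $\underline N_k(r)$ are bounded by an almost surely finite random variable.

### 2.4 Useful Results

Put $\omega_k=(\log(k+3))^{-\epsilon_\lambda/2}$. Let $Z$ be the least number such that every estimate made at iteration $k$ and radius $r$ has error at most $Z\omega_kr^2$.

**Lemma 1 (estimation error).** Under Assumption 2, $\mathbb P\{Z>z\}$ has an upper bound that does not depend on $f^h$ or $f^\ell$. This bound tends to zero as $z\to\infty$, and also as $(\sigma,b)\to0$ for fixed $z>0$.

*Proof.* See Appendix A. ∎

**Lemma 2 (local models).** Let $\nabla f$ be $L$-Lipschitz, and let all estimates of $f$ have error at most $\xi r^2$. With $K=C_d(L+\xi)$, where $C_d$ depends only on $d$:

1. $\|\nabla M(X)-\nabla f(X)\|\le Kr$ and $\|\nabla^2M\|\le K$.
2. For $y\in\mathcal B(X;r)$, the model decrease and the estimated decrease from $X$ to $y$ are both within $Kr^2$ of $\langle\nabla f(X),X-y\rangle$.
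3. Every candidate satisfies $\langle\nabla f(X),X-Y\rangle\ge r\|\nabla f(X)\|-Kr^2$.

*Proof.* The model coefficients are central first and second differences, so Taylor's theorem gives (1) and (2). For (3), compare $Y$ with the boundary point in direction $-\nabla M(X)$. ∎

**Lemma 3 (nearly isotropic models).** Suppose the estimates on the design set differ by at most $\xi r^2$ from $Q(y)=\frac18\|y-y_0\|^2+\text{const}$, where $\|y_0-X\|\le3r/4$ and $\xi$ is small in terms of $d$. Then $|M-Q|\le C\xi r^2$ on $\mathcal B(X;r)$, and every candidate is within $C\xi r$ of $y_0$.

*Proof.* We have $\nabla M(X)=\frac14(X-y_0)+O(\xi r)$ and $\nabla^2M=\frac14I+O(\xi)$. Hence both the minimizer of $M$ and the Cauchy point are $y_0+O(\xi r)$. As $\nabla^2M$ is positive definite with condition number at most $2$, the same holds for any point whose model value is at most that of the Cauchy point. ∎

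## 3 Bi-fidelity Trust Region Optimization with a Cap

Fix $\gamma_1>1$, $\gamma_2,\eta,\alpha_{th}\in(0,1)$ and $\mu,\zeta>0$. Fix initial values $\alpha_0\in(0,1]$ and $0<\Delta_0^\ell\le\Delta_0^h\le\Delta_{\max}$, and a nonincreasing *cap* $m:(0,\infty)\to[1,\infty]$. Let $n_k$ be the number of consecutive LF iterations immediately preceding iteration $k$.

**Algorithm 1 (iteration $k$).**

1. **LF phase.** If $n_k<m(\Delta_k^h)$, repeat the following *trial* while $\alpha_k\ge\alpha_{th}$. Build $M^\ell$ at radius $\Delta_k^\ell$, with candidate $Y$, and check whether
$$\tilde F(X_k)-\tilde F(Y)\ge\eta\max\{\zeta(\Delta_k^h)^2,\ M^\ell(X_k)-M^\ell(Y)\}.$$
   - If so, *accept*. Set $X_{k+1}=Y$, $\alpha_{k+1}=\min\{\gamma_1\alpha_k,1\}$, $\Delta^\ell_{k+1}=\min\{\gamma_1\Delta^\ell_k,\Delta_{\max}\}$ and $\Delta^h_{k+1}=\max\{\Delta_k^h,\Delta^\ell_{k+1}\}$. This ends the iteration, which is called an *LF iteration*.
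   - If not, *reject*. Multiply $\Delta^\ell_k$ and $\alpha_k$ by $\gamma_2$.

2. **HF step.** If no trial was accepted, build $M^h$ and $M^\ell$ at radius $\Delta^h_k$, with candidates $Y^h$ and $Y^\ell$.
   - The *LF test passes* if $\tilde F(X_k)-\tilde F(Y^\ell)\ge\eta\max\{\zeta(\Delta_k^h)^2,\ M^h(X_k)-M^h(Y^\ell)\}$. Then $\alpha_{k+1}=\gamma_1\alpha_k$, and otherwise $\alpha_{k+1}=\gamma_2\alpha_k$.
   - The step *succeeds* if $\mu\|\nabla M^h(X_k)\|\ge\Delta_k^h$ and $\tilde F(X_k)-\tilde F(Y^h)\ge\eta\,(M^h(X_k)-M^h(Y^h))$. Then $X_{k+1}$ is the candidate with the lower estimate, and $\Delta^h_{k+1}=\min\{\gamma_1\Delta_k^h,\Delta_{\max}\}$. Otherwise it *fails*, $X_{k+1}=X_k$ and $\Delta^h_{k+1}=\gamma_2\Delta_k^h$.
   - Finally, set
$$\Delta^\ell_{k+1}=\min\{\Delta_k^\ell,\Delta_k^h\}.\tag{3}$$

All estimates in a trial or an HF step use the radius of that trial or step. We always have $\Delta^\ell_k\le\Delta_k^h/\gamma_2$ and $\alpha_k\le\gamma_1$, so the number of trials per iteration is bounded.

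**Remark 1.** With $m\equiv\infty$, this is ASTRO-BFDF [1, Algorithms 2 and 3], with three conventions. The loop condition is printed there as $\alpha_k<\alpha_{th}$; we follow the accompanying text and [2], which have the opposite inequality. We bound both radii by $\Delta_{\max}$, and this bound never binds in our examples. We use coordinate design sets for both models. The listing and theorem in [1] allow this, although their experiments reuse earlier points for the HF model.

## 4 Convergence Analysis

### 4.1 Main Result

**Theorem 1 (exact condition for convergence).**

**(a)** Let Assumptions 1 and 2 hold. Almost surely, $\liminf_k\|\nabla f^h(X_k)\|=0$. If
$$\alpha_{th}>\alpha^*\qquad\text{or}\qquad\int_0^1m(t)\,dt<\infty,\tag{4}$$
then $\nabla f^h(X_k)\to0$ almost surely.

**(b)** Suppose (4) fails and $d\ge4$. Fix the constants in Assumption 2 and any $p<1$. There are a starting point, a point $x^*$, and compactly supported $f^h,f^\ell$ satisfying Assumption 1, with $\|\nabla f^h(x^*)\|\ge1$ and the following property. Under any noise satisfying Assumption 2, with probability at least $p$, the iterates are bounded and accumulate at $x^*$. Without noise, this holds with certainty.

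Thus, when $d\ge4$ and $\alpha_{th}\le\alpha^*$, a cap behaving like $1/(t\log^s(1/t))$ near zero guarantees convergence exactly when $s>1$. The noise-free instance satisfies Assumptions 1–4 of [1].

### 4.2 Proof of Theorem 1(a)

In this subsection we fix a sample path with $Z<\infty$, and constants may depend on it.

**Lemma 4.** Under Assumptions 1 and 2:

1. For large $k$, an LF iteration or a successful HF step lowers $f^h$ by at least $c(\Delta_k^h)^2$.
2. If an HF step fails, then $\|\nabla f^h(X_k)\|\le C\Delta_k^h$.
3. $\sum_k(\Delta_k^h)^2<\infty$.

*Proof.* In the first statement, the estimated decrease is at least $c(\Delta^h_k)^2$, by the acceptance rule or by (2) and Lemma 2. Its error is $O(\omega_k(\Delta_k^h)^2)$, and $\omega_k\to0$.

For the second, Lemma 2 shows that both conditions for success hold once $\|\nabla f^h(X_k)\|/\Delta_k^h$ is large.

For the third, $f^h$ is bounded below, so the sum over iterations that move is finite. Each such iteration multiplies $\Delta^h$ by at most $\gamma_1/\gamma_2$, and the failures that follow it contribute a geometric series. ∎

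**Lemma 5.** For every $w<\log(1/\alpha^*)$ there is an $N$ such that no walk of $N$ steps from $\{a_1,-a_2\}$ stays in an interval of length $w$.

*Proof.* Modulo $a_1+a_2$, either step is the rotation by $a_1$. If $a_0>0$, the orbit runs through equally spaced points with gap $a_0$. The shortest arc containing them has length $a_1+a_2-a_0=\log(1/\alpha^*)$. If $a_0=0$, long orbits are arbitrarily dense in the circle, uniformly in the starting point. ∎

*Proof of Theorem 1(a).* The radius $\Delta^h_k$ decreases only at failed HF steps. If the gradient norms were eventually bounded away from zero, Lemma 4(2) would keep $\Delta^h_k$ bounded away from zero, contradicting Lemma 4(3). This proves the first claim.

Assume (4), and suppose $\limsup_k\|\nabla f^h(X_k)\|>2\epsilon>0$. Then there are arbitrarily late intervals $[k_1,k_2)$ on which the gradient norm exceeds $\epsilon$, starting above $2\epsilon$ and with $\|\nabla f^h(X_{k_2})\|\le\epsilon$. Since the gradient is Lipschitz, the iterates travel a distance of at least $c\epsilon$ on each.

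By Lemma 4, no HF step fails on a late interval. So $\Delta_k^h$ is nondecreasing there, and each HF step multiplies it by $\gamma_1$. Let $t_0=\sup_{k\ge k_1}\Delta_k^h$ and $t_i=\gamma_1^{-i}t_0$. Group the iterations according to $\Delta_k^h\in(t_{i+1},t_i]$. Each group consists of consecutive LF iterations followed by at most one HF step, and its moves have length at most $t_i/\gamma_2$.

Suppose first that $m$ is integrable. Group $i$ has at most $m(t_{i+1})+2$ iterations, so its path length is at most $C\int_{t_{i+2}}^{t_{i+1}}m$. The total length is at most $C\int_0^{t_0}m$.

Suppose instead that $\alpha_{th}>\alpha^*$. Choose $w$ strictly between $\log(1/\alpha_{th})$ and $\log(1/\alpha^*)$, and take $N$ from Lemma 5. Consider the trials in the LF iterations of group $i$, omitting the first such iteration. They have $\alpha\in[\alpha_{th},1]$, and the ratio $q=\Delta^\ell/\alpha$ is nondecreasing along them.

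Now $\log\Delta^\ell=\log q+\log\alpha$ is a walk as in Lemma 5. Hence $q$ grows by a factor of at least $e^w\alpha_{th}>1$ over every $N$ steps. Since $\Delta^\ell\le q\le Ct_i$, the radii of these trials sum to at most $Ct_i$. The total path length is therefore at most $Ct_0$.

In both cases the bound tends to zero as $k_1\to\infty$, a contradiction. ∎

### 4.3 Proof of Theorem 1(b)

Assume $\alpha_{th}\le\alpha^*$ and $\int_0^1m=\infty$. In particular, $m(t)\to\infty$ as $t\to0$. We plan the outcomes of all tests, then plan the iterates, then construct functions realizing the plan, and finally show that the noisy run follows it. Constants may depend on $d$, $m$ and the parameters of the algorithm, but not on the lap index $j$ introduced below.

#### Step 1: Planned outcomes

We declare each LF model *good* or *bad*. A good model is planned to have its trial accepted or its LF test passed, and a bad model the opposite.

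A state is *reset with scale $\Delta$* if $\alpha=1$ and $\Delta^\ell=\Delta^h=\Delta$. A *climb* consists of one or more accepted trials, continued until the state is reset. The plan uses three kinds of *block*. Each starts in a reset state of scale $\Delta$ and ends with a climb.

**Cooling block.** Let $r_0=\gamma_2^n\Delta$, where $n$ is a fixed integer with $\gamma_2^n<\min\{\gamma_2\alpha_{th},\ \alpha_{th}/(2\gamma_1)\}$. At the first center, LF models are bad at radii above $r_0$ and good at all other radii. All HF steps fail.

Trials are thus rejected until $\alpha<\alpha_{th}$. HF steps follow at radii $\Delta,\gamma_2\Delta,\dots$. During the first $n$ of them $\alpha$ falls, and then it rises until $\alpha\ge\alpha_{th}$. At that moment (3) gives $\Delta^\ell=\Delta^h/\gamma_2\le r_0$, and we climb. The final scale is at most $\gamma_1r_0/\alpha_{th}$. So the block multiplies the scale by a fixed factor of at most $1/2$.

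**Heating block.** LF models are bad at the first center and good at the later ones. All HF steps succeed. Trials are rejected until $\alpha<\alpha_{th}$, a fixed number of HF steps restores $\alpha\ge\alpha_{th}$, and we climb. The block multiplies the scale by a fixed factor of at least $\gamma_1$.

**Cruise of length $N$.** A trial is accepted exactly when $\alpha\le1/\gamma_1$. After $N$ acceptances, we climb.

Before the climb, $\Delta^h=\Delta$, $\Delta^\ell=\alpha\Delta$ and $\log\alpha\in a_1\mathbb Z+a_2\mathbb Z$. A rejection needs $\log\alpha>-a_1$, hence $\log\alpha\ge a_0-a_1$. It therefore leaves $\alpha\ge\alpha^*\ge\alpha_{th}$, and no HF step is triggered. The final scale lies in $[\Delta,\gamma_1\Delta]$.

All climbs have at most $C_0$ steps, for a constant $C_0$. The cooling recipe also works from the given initial state, with $\Delta=\Delta_0^h$ and any sufficiently large $n$. We begin with one such block, ending at a scale $\Delta_*$ with $m(\gamma_1\Delta_*)>4C_0$ and $\Delta_*\le\Delta_0^h/2$.

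All later scales will be at most $\Delta_*$. Cruises will not be adjacent and will have $N\le m(\gamma_1\Delta)/2$. A streak of LF iterations containing a cruise then has at most $N+2C_0<m(\gamma_1\Delta)$ members, and any other streak has at most $C_0$. So the cap never binds.

In a block of scale $\Delta$, all radii lie in $[\Delta/C,C\Delta]$, and distinct radii at one center differ by at least $\Delta/C$. Fix $\nu\in(0,1)$ such that $4\nu\Delta\le r$ for every radius $r$ of every block.

#### Step 2: Planned iterates

Let $v_j=2^{-j}$ for $j\ge0$, and define
$$H(v)=\int_0^v\operatorname{dist}(y,\{v_0,v_1,\dots\})\,dy,\qquad f_0(u,v)=H(v)+u_+^2v .$$
The function $H$ is strictly increasing, $\nabla f_0$ is Lipschitz on bounded sets, and $\nabla f_0(1,0)=(0,1)$. The half-line $\{u<0,\ v=v_j\}$ consists of critical points, and we call it *station $j$*. Near it, $f_0=H(v)$ and $H'(v)=|v-v_j|$.

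Each planned center $x$ receives a vector $s_x$. An accepted trial moves $x$ to $x+s_x$. A successful HF step of radius $r$ moves it to $x-r\nabla f_0(x)/\|\nabla f_0(x)\|$.

In cooling blocks we take $s_x=(0,-\nu\Delta)$. An infinite sequence of cooling blocks starting at scale $\Delta$ would descend a total distance $D\Delta$, for a constant $D$. Call a reset state of scale $\Delta$ *aligned with station $j$* if its center is $(u,v_j+D\Delta)$ with $-2\le u\le-1/2$. Cooling preserves alignment. We choose $X_0$ so that the initial block ends aligned with station $0$.

*The curve of lap $j$.* Suppose the state is aligned with station $j$, at abscissa $u_j$. For levels $y\in(H(v_{j+1}),H(v_j))$, choose a smooth function $u(y)\in[-2,1]$ that equals $u_j$ near the upper end, equals $-1$ near the lower end, and attains the value $1$. Let $v(y)>0$ solve $f_0(u(y),v)=y$. Along this curve $\partial_vf_0=H'(v)+u_+^2>0$, so the curve is $C^1$.

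Parametrize it by arc length in the descending direction, and extend both ends vertically. We obtain a curve $\Gamma$ with $\Gamma(0)=(u_j,v_j)$ and $\Gamma(T)=(-1,v_{j+1})$. It points straight down when $t$ is within some $t_*\in(0,v_{j+1}/4]$ of $0$ or $T$. Also $(f_0\circ\Gamma)'<0$ on $(0,T)$.

*The blocks of lap $j$.* Choose a small $\bar\Delta\le2^{-j}$. Below, $o(1)$ refers to $\bar\Delta\to0$ with $\Gamma$ fixed, uniformly over the lap. First cool to a scale $\underline\Delta$ that is small in terms of $\bar\Delta$.

From then on, write the center as $x=\Gamma(t)+w$, starting with $t=-D\underline\Delta$ and $w=0$. Put $s_x=\Gamma(t+h)-\Gamma(t)$, where $h\in[\nu\Delta,2\nu\Delta]$ is specified next. An LF move increases $t$ by $h$, and an HF move is added to $w$. The parameter distance to the next station is $R=T+w_2-t$. At the current scale $\Delta$, let $N_\Delta=\lfloor m(\gamma_1\Delta)/2\rfloor$, possibly infinite.

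- If $R>2\nu\Delta N_\Delta$, perform a cruise of length $N_\Delta$ and a heating block, and repeat. In each of these blocks, $h$ is $\nu$ times its scale.
- Otherwise, perform a final cruise of length $N=\lceil R/(2\nu\Delta)\rceil\le N_\Delta$. If it has $n'$ moves and ends at scale $\Delta'$, use $h=(R-D\Delta')/n'$.

**Lemma 6.** If $\bar\Delta$ and then $\underline\Delta$ are small enough, the lap is finite and ends aligned with station $j+1$. Its scales after the initial cooling are at most $\gamma_1\bar\Delta$. At each center $x$ of a block of scale $\Delta$, we have $\nu\Delta/2\le\|s_x\|\le2\nu\Delta$, and:

**(G1)** Both $f_0(x)-f_0(x+s_x)$ and $f_0(x-s_x)-f_0(x)$ are at least
$$\max\{\tfrac14\|s_x\|^2,\ \vartheta\Delta(\|\nabla f_0(x)\|+\Delta)\}.$$
Here $\vartheta=\nu^2/8$ in cooling blocks. In the other blocks, $\vartheta\in(0,\nu^2/8]$ depends on $\Gamma$ but not on $\bar\Delta$.

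**(G2)** In heating blocks, $\langle-\nabla f_0(x),s_x\rangle/\Delta^2\to\infty$ uniformly as $\bar\Delta\to0$.

**(G3)** Every other center of the whole plan is at distance at least $c\Delta$ from $x$.

*Proof.* The scales $\Delta_1<\Delta_2<\cdots$ of successive cruises have ratios in $[\gamma_1,C]$. Summing a geometric series gives $\|w\|\le C\Delta$ at all times.

After a nonfinal cruise of scale $\Delta$, and throughout the following heating block, both $t$ and $R$ are at least $\nu\Delta N_\Delta-C\Delta$. Since $N_\Delta\to\infty$, heating centers are at parameter distance much larger than $\Delta$ from both stations. Likewise $R/\Delta\to\infty$ at the start of the final cruise. As $N\le n'\le N+C_0$, its value of $h$ lies in $[\nu\Delta,2\nu\Delta]$, and it ends aligned.

A nonfinal cruise of scale $\Delta_i$ increases $t$ by at least
$$\nu\Delta_iN_{\Delta_i}\ge c\int_{\gamma_1\Delta_i}^{\gamma_1\Delta_{i+1}}m .$$
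Since $m$ is not integrable, we can choose $\underline\Delta$ with $c\int_{\gamma_1\underline\Delta}^{\gamma_1\bar\Delta}m>T+1$. If the cruise scales passed $\bar\Delta$, then $t$ would have increased by more than $T+1$, contradicting $R>0$. Hence they stay at most $\bar\Delta$, and the lap is finite.

It remains to prove (G1)–(G3). Call $x$ *vertical* if it is in a cooling block or if $t$ is within $t_*/2$ of $0$ or $T$.

For a vertical center, let $y$ be its distance to the nearby station, so that $\|\nabla f_0(x)\|=y$. Either difference in (G1) is an integral of the distance to the station over an interval of length $h=\|s_x\|$ with endpoint $x$. Such an integral is at least $h^2/4$ and at least $h(y+h)/8$. This gives (G1). Also $\langle-\nabla f_0(x),s_x\rangle=yh$, which gives (G2).

For the other centers, use that $-(f_0\circ\Gamma)'\ge a$ on $[t_*/4,T-t_*/4]$ for some $a>0$. Both differences in (G1), and the inner product in (G2), are then at least $(a-o(1))h$. This proves (G1) and (G2). In particular, every planned move decreases $f_0$.

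For (G3), note that the moves into and out of $x$ have length at least $c\Delta$. If $x$ is vertical, these moves are vertical. Within distance $1/4$ of $x$, the function $f_0$ is an increasing function of $v$ alone. Since $f_0$ decreases along the plan, any other center in that region is at least as far from $x$ as one of its two neighbors.

Otherwise, let $p$ and $q$ be the unit vectors $\Gamma'$ and $-\nabla f_0/\|\nabla f_0\|$ at $\Gamma(t)$. They satisfy $\langle p,q\rangle>0$. Choose $\varrho\in(0,t_*/4)$, depending only on $\Gamma$, so that these two fields vary by at most $1/10$ on $[t-\varrho,t+\varrho]$. For small $\bar\Delta$, every move in this window has inner product with $p+q$ at least half its length. Centers in the window are therefore at distance at least $c\Delta$ from $x$. At all earlier and later centers, $f_0$ differs from $f_0(x)$ by at least $a\varrho/2$, so their distance from $x$ exceeds $\Delta$ for small $\bar\Delta$. ∎

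The planned centers are bounded. In lap $j$, the curve contains a point $(1,v)$ with $0<v\le H(v_j)$, and some center lies within $C\bar\Delta$ of it. Hence the centers accumulate at $x^*=(1,0)$.

#### Step 3: The functions

Since $d\ge4$, the subspace $\{x:\sum_ix_i=\sum_i i\,x_i=0\}$ contains a plane $\Pi$. Identify $\Pi$ isometrically with the plane of Step 2. Extend $f_0$ to $\mathbb R^d$ by orthogonal projection, and multiply it by a smooth cutoff equal to $1$ on a sufficiently large ball.

No nonzero vector of $\Pi$ has fewer than three nonzero coordinates. Hence
$$\|y+y'\|\ge c(\|y\|+\|y'\|)\quad\text{if }y\in\Pi\text{ and }y'\text{ has at most two nonzero coordinates.}\tag{5}$$

The *sites* of a center $x$ are $x$ itself and the points $x\pm re_i$, over all radii $r$ planned at $x$. By (5), (G3) and the separation of radii in Step 1, any two sites are at distance at least $c$ times the larger of their scales.

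We can thus choose $c_1>0$ so that the balls $\mathcal B(p;2c_1\Delta)$ about the sites $p$ are disjoint, and miss $\Pi$ unless $p$ is a center. Let $\chi_p$ be a rescaled copy of a fixed smooth cutoff, supported in this ball and equal to $1$ on $\mathcal B(p;c_1\Delta)$. Put
$$Q_x^\pm(y)=\tfrac18\|y-(x\pm s_x)\|^2-\tfrac18\|s_x\|^2 .$$
Define
$$\phi^\ell=\sum_p\chi_pQ_p,\qquad \phi^h=f_0+{\sum_p}'\chi_p\,\big(f_0(x)+Q_x^--f_0\big).$$
Here $x$ is the center to which $p$ belongs. We take $Q_p=Q_x^-$ if $p$ comes from a bad radius, and $Q_p=Q_x^+$ otherwise, including when $p=x$. The primed sum runs over the noncentral sites of HF steps in cooling blocks, where $\|\nabla f_0(x)\|\le C\Delta$.

On its ball, each factor multiplying $\chi_p$ is $O(\Delta^2)$, has gradient $O(\Delta)$, and has a $C$-Lipschitz gradient. The supports are disjoint, so $\phi^h$ and $\phi^\ell$ have $C$-Lipschitz gradients. Both are compactly supported. On $\Pi$, the function $\phi^h$ and its gradient agree with those of $f_0$.

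We set $f^h=\Lambda\phi^h$ and $f^\ell=\Lambda\phi^\ell$, with $\Lambda\ge1$.

#### Step 4: The noisy run follows the plan

**Lemma 7.** The laps can be chosen so that, for every $z>0$ and all sufficiently large $\Lambda$, the following holds on $\{Z\le z\}$. Every test has its planned outcome, and each iterate is within $\Delta$ of its planned center, where $\Delta$ is the scale of its block.

*Proof.* Divide all function values by $\Lambda\ge\max\{z,1/\mu\}$. This gives a run on $(\phi^h,\phi^\ell)$ with $\zeta$ and $\mu$ replaced by $\zeta/\Lambda$ and $\mu\Lambda\ge1$. Its errors are at most $\xi_kr^2$, where $\xi_k=z\omega_k/\Lambda\le\omega_k$.

Give each block the tolerance $\delta=c_2\vartheta$, with $c_2$ a small constant. For any prescribed $c_3\in(0,1)$, we can ensure $\xi_k\le c_3\delta$ during each block and in the iteration before it. For cooling blocks, take $\Lambda$ large. For the other blocks of a lap, prolong its initial cooling until $\omega_k$ is small enough.

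We show by induction that the iterate $X$ and its planned center $x$ satisfy $\|X-x\|\le\delta\Delta$. Write $s=s_x$. Since $\delta\le c_1$, every actual design point lies where the cutoff of its site equals $1$.

*Candidates.* For a good LF model, the data equal $Q_x^+$ up to noise. By Lemma 3, its candidate is
$$x+s+O(\xi_k\Delta).\tag{6}$$
For a bad LF model, the data equal $Q_x^-$ up to $O(\delta\Delta^2)$. For an HF model in a cooling block, they equal $f_0(x)+Q_x^-$ up to $O(\delta\Delta^2)$. In these two cases the candidate is $x-s+O(\delta\Delta)$.

In all three cases, the model predicts the decrease $\frac18\|s\|^2+O(\delta\Delta^2)$ for its own candidate. This lies in $(0,\frac3{16}\|s\|^2]$ when $c_2$ is small. The estimated HF decrease is
$$f_0(x)-f_0(x\pm s)+O\big(\delta\Delta(\|\nabla f_0(x)\|+\Delta)\big).$$
By (G1), for small $c_2$ the error term is at most a quarter of the main term in absolute value.

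*Trials and cooling blocks.* Candidates near $x-s$ have negative estimated decrease. So bad trials are rejected, bad LF tests do not pass, and HF steps in cooling blocks fail.

Good candidates have estimated decrease at least $\frac3{16}\|s\|^2$. This exceeds $(\zeta/\Lambda)(\Delta^h)^2$ for large $\Lambda$, so good trials are accepted. In a cooling block the HF model predicts an increase at a good candidate, because $Q_x^-(x+s)=\frac38\|s\|^2$. So good LF tests pass there too.

*HF steps in heating blocks.* By (G2), $\|\nabla f_0(x)\|/\Delta\to\infty$. Lemma 2 shows that the step succeeds, with
$$Y^h=X-r\nabla f_0(x)/\|\nabla f_0(x)\|+o(\Delta)$$
and estimated decrease $(1-o(1))r\|\nabla f_0(x)\|$. The LF candidate is within $3r/4$ of $X$, so it achieves less, and $Y^h$ is selected.

By (G2), a good LF candidate has estimated decrease much larger than $\Delta^2$. The prediction of $M^h$ differs from that decrease by $O(\Delta^2)$. Since $\eta<1$, the LF test passes for small $\bar\Delta$.

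*Closing the induction.* By (6), an LF move leaves a position error of $O(\xi_k\Delta)$, regardless of the previous error. Each HF move adds $o(\Delta)$, and only boundedly many occur in a row. Every block ends with an LF move, and adjacent scales are comparable. Taking $c_3$ small, and $\bar\Delta$ small in each lap, keeps the error below $\delta\Delta$. ∎

*Proof of Theorem 1(b).* By Lemma 1, choose $z$ such that $\mathbb P\{Z\le z\}\ge p$ for all objectives. Choose $\Lambda$ by Lemma 7. On this event the iterates are bounded and, because the scales tend to zero, accumulate at $x^*$. There $\|\nabla f^h(x^*)\|=\Lambda\ge1$. Without noise, $Z=0$. ∎

**Remark 2.** The text of [1] mentions a gradient test for LF models, which its listing omits. Our accepted models satisfy $\|\nabla M^\ell\|\ge c\Lambda\Delta^\ell$. The counterexample therefore survives the added test $\mu\|\nabla M^\ell\|\ge\Delta^\ell$. A test against a fixed positive constant gives a different method, which we do not treat.

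### 4.4 Analytic Objectives

No such example exists with an analytic HF function. The proof adapts the argument of Absil, Mahony and Andrews [13].

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $f^h$ be real analytic. For any parameters, almost every run with bounded iterates converges to a stationary point.

*Proof.* By Lemma 4, $f^h(X_k)$ eventually decreases to a limit $f_\infty$. Put $E_k=f^h(X_k)-f_\infty$. Łojasiewicz's inequality [13] states that near any point $\bar x$, we have $|f^h-f^h(\bar x)|^\theta\le C\|\nabla f^h\|$ for some $C$ and $\theta\in(0,1)$. The set of accumulation points is compact, so $E_k^\theta\le C\|\nabla f^h(X_k)\|$ for large $k$.

Since $\Delta^h_k$ decreases only at failures, Lemma 4(2) and induction give $\Delta_k^h\ge cE_k^\theta$ for large $k$. Each late move then satisfies
$$\|X_{k+1}-X_k\|\le C\Delta_k^h\le C\frac{E_k-E_{k+1}}{\Delta_k^h}\le C\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big).$$
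So the iterates converge, and the limit is stationary by Theorem 1(a). ∎

## 5 Sample Complexity

### 5.1 Main Results

**Theorem 2 (exponential cost).** Let the cap $m$ be arbitrary, and let $\beta\in(0,1)$.

**(a)** Under Assumptions 1–3, $\log W_\epsilon=o(\epsilon^{-2})$ almost surely as $\epsilon\to0$.

**(b)** Suppose $\gamma_1\mu\eta\zeta<1$ and $d\ge1$. There are $\tau>0$ and an instance with $f^\ell=f^h$ satisfying Assumption 1 such that, under Assumption 2 and on $\{Z\le\tau\}$,
$$W_\epsilon\ge\exp(\epsilon^{-2+\beta})\quad\text{for all sufficiently small }\epsilon.\tag{7}$$
This event is certain without noise, and has probability close to one when $\sigma$ and $b$ are small.

**(c)** For arbitrary parameters and $d\ge2$, (7) holds on a noise-free instance satisfying Assumption 1, with the sample size floor of Assumption 2. On this instance, $\nabla f^\ell=\nabla f^h$ at every iterate.

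**Theorem 3 (repair).** Replace (3) by $\Delta^\ell_{k+1}=\Delta^h_{k+1}$. Then Theorem 1(a) remains valid, and under Assumptions 1–3,
$$W_\epsilon=O\big(\epsilon^{-6}\log^{1+\epsilon_\lambda}(1/\epsilon)\big)\quad\text{almost surely},$$
where the constant may depend on the sample path.

The repaired method with (4) thus has both gradient convergence and the rate known for ASTRO-DF [4].

### 5.2 Proof of Theorem 2

**Part (a).** Lemma 4(2) gives $\Delta^h_k\ge c\epsilon$ for $k\le T_\epsilon$ and $\epsilon\le1$. For each fixed $k_0$,
$$T_\epsilon\le k_0+(c\epsilon)^{-2}\sum_{k\ge k_0}(\Delta_k^h)^2,$$
so $T_\epsilon=o(\epsilon^{-2})$ by Lemma 4(3). Each iteration makes boundedly many estimates and shrinks the smaller radius by at most a bounded factor. Hence $\log W_\epsilon\le C(T_\epsilon+1)$.

**Part (b).** The mechanism is that the LF test keeps passing at radius $\Delta^h$, while trials keep being rejected at radius $\Delta^\ell$. Each pass raises $\alpha$ and so permits further rejections.

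Choose $\mu_+$ and $\theta$ with $\mu<\mu_+$ and $\gamma_1\mu_+<\theta<1/(\eta\zeta)$. Choose $\bar g>0$ with $\theta\bar g\le\Delta_{\max}$. We take $\tau$ small, and then $\underline g\in(0,\bar g)$ small. Let $y_*=(\bar g-\underline g)/\tau$, and define
$$g(y)=\begin{cases}\underline g+\tau y_+,&y\le y_*,\\[2pt] \bar g\,\big(1+\tau(y-y_*)/(2\bar g)\big)^{-1-\beta},&y>y_*.\end{cases}$$
Set $f^h(x)=f^\ell(x)=f(x)=\int_{x_1}^\infty g$ and $X_0=0$. Then $f\ge0$ and $\nabla f$ is $\tau$-Lipschitz.

Write $g_k=\|\nabla f(X_k)\|$ and $\rho_k=\Delta_k^h/g_k$. By Lemma 2, at radius $r$ the model gradients have norm $g_k+O(\tau r)$. All predicted and estimated decreases at candidates equal $g_kr+O(\tau r^2)$. For small $\tau$ this yields three rules:

- **(R1)** An HF step succeeds if $\rho_k\le\mu/2$ and fails if $\rho_k>\mu_+$.
- **(R2)** The LF test passes if $\rho_k\le\theta$ and does not pass if $\rho_k\ge2/(\eta\zeta)$.
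- **(R3)** A trial is rejected if $g_k\Delta_k^\ell\le\frac12\eta\zeta(\Delta_k^h)^2$.

*Initial phase.* While $\rho_k\ge2/(\gamma_2\eta\zeta)$, all trials are rejected, no LF test passes, and all HF steps fail. After the rejections of iteration $0$, the values $\alpha$ and $\Delta^h$ shrink together until both are of order $\underline g$. A bounded number of further failures, without trials, leads to the first $k_1$ with $\rho_{k_1}\le\theta$. At that time $X_{k_1}=0$, $\rho_{k_1}\ge\gamma_2\theta$, $\Delta^\ell_{k_1}\le C\underline g$ and $c\underline g\le\alpha_{k_1}\le C\underline g$.

*An invariant.* From $k_1$ on, and as long as no trial is accepted,
$$\gamma_2\mu/2\le\rho_k\le\theta.\tag{8}$$
Indeed, a success requires $\rho_k\le\mu_+$ and multiplies $\rho_k$ by $\gamma_1(1+O(\tau))$. A failure requires $\rho_k>\mu/2$ and multiplies it by $\gamma_2$.

Consequently every LF test passes, and at least one in every $C$ iterations succeeds. By Lemma 2(3), a success increases the first coordinate by at least $cg_k$. For small $\tau$, we also have $\gamma_1^{-1}\le g_{k+1}/g_k\le\gamma_1^{1/2}$.

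*Separation of the radii.* Let $k_2$ be the first $k\ge k_1$ with $\alpha_k\ge\alpha_{th}$. Then $\gamma_1^{k_2-k_1}$ is of order $1/\underline g$. Up to that time $g_k\le C\underline g^{1/2}$, so the iterates remain on the increasing part of $g$. Each success there multiplies $g_k$ by at least $1+c\tau$. It follows that $g_{k_2}/\underline g\to\infty$ as $\underline g\to0$, while $\Delta^\ell_{k_2}\le C\underline g$.

*Collapse of the LF radius.* Rejections preserve $\Delta^\ell/\alpha$, and each passed LF test divides it by at least $\gamma_1$. From $k_2$ on, each iteration starts with $\alpha_k<\gamma_1\alpha_{th}$. As long as no trial is accepted, we thus have
$$\Delta_k^\ell\le C\underline g\,\gamma_1^{-(k-k_2)},\qquad g_k\ge g_{k_2}\gamma_1^{-(k-k_2)}.\tag{9}$$
So $\Delta^\ell_k/g_k\le C\underline g/g_{k_2}$. For small $\underline g$, (8) and (R3) show that the next trial is also rejected. By induction no trial is ever accepted, the cap never binds, and (9) holds for all $k\ge k_2$.

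*Cost.* From $k_2$ on, $\alpha\ge\gamma_2\alpha_{th}$ throughout, so a trial occurs at least once in every $C$ iterations. Its HF estimates use at least $c(\Delta_k^\ell)^{-4}\ge c\gamma_1^{4(k-k_2)}$ calls.

For small $\epsilon$, the iterates must cross the tail interval on which $\epsilon<g\le2\epsilon$. Its length is of order $\epsilon^{-1/(1+\beta)}$, and by (8) the steps there have length $O(\epsilon)$. Thus
$$\log W_\epsilon\ge cT_\epsilon-C\ge c\,\epsilon^{-1-1/(1+\beta)}-C,$$
with constants now depending on the instance. Since $1/(1+\beta)>1-\beta$, this proves (7).

**Part (c).** Choose $\mu'\le\mu/2$ with $\gamma_1\mu'\eta\zeta<1$, and construct $f$ as in (b) for $\mu'$. Consider the noise-free run on $f^h=f^\ell=f$, modified so that every HF step with $\rho_k>\mu'$ is declared a failure. It obeys (R1)–(R3) with $\mu'$ in place of $\mu$, so it satisfies (7).

For small $\tau$, every candidate at radius $r\le Cg_k$ is $X_k+re_1$, because this is both the Cauchy point and the unique model minimizer. Hence all iterates lie on the first axis.

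We now make the declared failures real. Those with $\rho_k>2\mu$ already fail the gradient condition. For each HF step with $\mu'<\rho_k\le2\mu$, write $\Delta=\Delta_k^h$. Add to $f^h$ a smooth nonnegative bump of radius $c\Delta$, with value $B\Delta^2$ at its center $X_k+\Delta e_2$.

Distinct HF radii at one iterate differ by a factor of at least $1/\gamma_2$. Moreover, $X_k$ is at distance at least $cg_k\ge c'\Delta$ from all other iterates. For a small enough radius constant, the bumps are therefore disjoint and avoid both the axis and all other HF design points. So $\nabla f^h$ is Lipschitz and equals $\nabla f^\ell$ on the axis.

At a step with a bump, the HF model has gradient component $B\Delta/2$ and curvature $B$ in direction $e_2$. For $B\ge\tau$, (2) shows that it predicts a decrease of at least $B\Delta^2/16$. The bumps are nonnegative, so the actual decrease is at most $(1/\mu'+\tau)\Delta^2$. The step therefore fails when $B$ is large.

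The bumps change neither values nor HF model predictions on the axis, and elsewhere they only reduce actual decreases. All other outcomes are thus unchanged. ∎

### 5.3 Proof of Theorem 3

The proofs of Lemma 4 and Theorem 1(a) use (3) only through $\Delta_k^\ell\le\Delta^h_k/\gamma_2$, which still holds.

Let $c_0=\min\{1/\gamma_1,\Delta_0^\ell/\Delta_0^h\}$. We claim that $\Delta^\ell/\alpha\ge c_0\Delta^h$ at all times. This holds initially, and after each HF step because $\alpha\le\gamma_1$. Rejections change neither side. After an acceptance, either $\Delta^h=\Delta^\ell$ and $\alpha\le1$, or $\Delta^h$ is unchanged and $\Delta^\ell/\alpha$ has not decreased. This proves the claim.

Every trial therefore has radius at least $\alpha_{th}c_0\Delta_k^h$, which is at least $c\epsilon$ for $k<T_\epsilon$. As in Theorem 2(a), there are $o(\epsilon^{-2})$ such iterations. Each uses $O(\lambda_k\epsilon^{-4})$ calls. ∎

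## 6 Conclusion

The two radii of ASTRO-BFDF can go wrong in two ways. The HF radius can stay small while LF steps carry the iterates away from stationarity. The LF radius can shrink geometrically while trials keep requesting HF estimates at that radius. Condition (4) excludes the first behavior and is necessary for $d\ge4$. Resetting the LF radius excludes the second.

Our examples are worst-case constructions and do not contradict the numerical results of [1]. We leave open whether (4) is necessary when $d\le3$, or when $f^h$ is infinitely differentiable.

## Appendix A. Proof of Lemma 1

Let $S_n$ be the sum of the first $n$ errors of one oracle in one stream. The moment condition gives $\log\mathbb Ee^{\theta E}\le\psi(\theta)=\theta^2\sigma^2/(2(1-b\theta))$ for $0\le\theta<1/b$. Apply Ville's inequality to the supermartingales $\exp(\pm\theta S_n-n\psi(\theta))$, with $\theta=t/(\sigma^2+bt)$. This gives
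$$\mathbb P\Big\{\sup_{n\ge n_0}|S_n|/n\ge t\Big\}\le2\exp\Big(-\frac{n_0t^2}{2(\sigma^2+bt)}\Big).$$

Whatever sample sizes and coefficient are selected, the error of an estimate is at most $1+2c_{\max}$ times the larger of the two suprema for its stream, with $n_0=\underline N_k(r)$. Take $t=z\omega_kr^2/(1+2c_{\max})$, and condition on the past at the start of each stream. Since $r\le\Delta_{\max}$ and each iteration uses boundedly many streams, a union bound gives
$$\mathbb P\{Z>z\}\le C\sum_{k\ge0}(k+3)^{-cz^2/(\sigma^2+bz)},$$
where $c$ and $C$ do not depend on $f^h$, $f^\ell$, $\sigma$, $b$ or $z$. The exponent tends to $-\infty$ in both stated limits. ∎

## References

[1] Y. Ha and J. Mueller. Adaptive sampling-based bi-fidelity stochastic trust region method for derivative-free stochastic optimization. arXiv:2408.04625.

[2] Y. Ha and J. Mueller. Multi-fidelity stochastic trust region method with adaptive sampling. arXiv:2508.03901, 2025.

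[3] S. Shashaani, F. S. Hashemi, and R. Pasupathy. ASTRO-DF: A class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization. *SIAM J. Optim.*, 28:3145–3176, 2018.

[4] Y. Ha, S. Shashaani, and R. Pasupathy. Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116, 2024.

[5] J. Dzahini, S. Shashaani, and C. Cartis. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I. arXiv:2611.10296, 2026.

[6] B. Peherstorfer, K. Willcox, and M. Gunzburger. Optimal model management for multifidelity Monte Carlo estimation. *SIAM J. Sci. Comput.*, 38:A3163–A3194, 2016.

[7] S. Gratton and L. N. Vicente. A surrogate management framework using rigorous trust-region steps. *Optim. Methods Softw.*, 29, 2014.

[8] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

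[9] Y. Yuan. An example of non-convergence of trust region algorithms. In *Advances in Nonlinear Programming*, Kluwer, 1998.

[10] C. Audet. Convergence results for generalized pattern search algorithms are tight. *Optim. Eng.*, 5, 2004.

[11] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20, 2010.

[12] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16, 1965.

[13] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.
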